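# The exact condition for finite termination in submonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Song and Hu proved a finite termination criterion for equilibrium problems: if the solution set is augmented weakly sharp with respect to a feasible sequence, then the sequence terminates finitely if and only if its projected subgradient residual tends to zero. We determine when this criterion is valid. For submonotone problems, which include smooth, monotone and convex-composite problems, we prove that three moduli coincide: the residual threshold for termination, the modulus of augmented weak sharpness, and the local modulus of weak sharpness. Local weak sharpness is therefore necessary and sufficient for the criterion to hold for all convergent sequences. Moreover, the residual only has to fall below this modulus, and the constant is optimal. The theorem also applies to target sets larger than the solution set, which covers degenerate solutions. We show that the solution sets for which the criterion can hold are, locally, exactly the super-regular sets. Finally, we prove that near an isolated solution the proximal point and gradient projection methods terminate at the first step or never. This yields a converse of Rockafellar's finite termination theorem in $\mathbb R^n$.

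**Keywords** Equilibrium problems · Feasible solution sequence · Weak sharpness · Augmented weak sharpness · Submonotone mapping · Finite termination

## 1 Introduction

Let $S\subset\mathbb R^n$ be a closed convex set, and let $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy $\phi(x,x)=0$ on $S$. We consider the equilibrium problem $EP(\phi,S)$:
$$\text{find }\bar x\in S\text{ with }\phi(\bar x,y)\ge0\text{ for all }y\in S.$$
Its solution set $\bar S$ is assumed nonempty. We write $D(x)=\partial_y\phi(x,x)$ for the limiting subdifferential of $\phi(x,\cdot)$ at $x$, and assume $D(x)\ne\emptyset$ on $S$. Put
$$A(x)=D(x)+N_S(x),\qquad r(x)=\operatorname{dist}(0,A(x)),\qquad \tilde S=\{x\in S\mid 0\in A(x)\}.$$
We call $r$ the residual and $\tilde S$ the stationary set. For a sequence $\{x^k\}\subset S$, we say that *the criterion is valid* if
$$x^k\in\bar S\text{ for all large }k\quad\Longleftrightarrow\quad 0\in\liminf_{k\to\infty}P_{T_S(x^k)}(-D(x^k)).\tag{1.1}$$
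The right side is equivalent to $r(x^k)\to0$.

Many sufficient conditions for (1.1) are known. Burke and Moré [6] used non-degeneracy, and Burke and Ferris [5] used weak sharp minima. Marcotte and Zhu [13] introduced weak sharpness for variational inequalities; later results include [1, 14, 23]. Moudafi [15] and Nguyen, Ansari and Qin [16] studied equilibrium problems under linear conditioning. Our starting point is the main theorem of Wang, Zhao, Song and Hu [22, Theorem 5.1]. It states that (1.1) holds if $\bar S\subset\tilde S$ is closed and augmented weakly sharp with respect to $\{x^k\}$. This hypothesis depends on the sequence, and the theorem does not say for which problems the criterion can be relied on.

The closest work on necessity belongs to the theory of identifiable sets. Drusvyatskiy and Lewis [8] relate such sets to normal and critical cones. Their results overlap with ours in the smooth case, where the problem has the same identifiable sets as the mapping $N_S$. For minimization, Lewis and Tian [11, Theorem 2.6 and Corollary 3.2] show that identifiability forces linear growth and weak sharp minimality. Their proof uses Ekeland's principle and so needs an objective function. For general operators, Qin and Liang [17] extend the identification theorem of Hare and Lewis [9]. They give sufficient conditions, assuming a smooth manifold and local hypomonotonicity.

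This paper treats nonsmooth problems that need be neither monotone nor derived from an objective function. The target set is not assumed to be convex or a manifold. The main results are as follows.

- For submonotone problems, the criterion is valid for all sequences converging to a solution if and only if $\bar S$ is weakly sharp near that solution. The condition $r(x^k)\to0$ can then be relaxed to an optimal positive threshold. The same holds for target sets larger than $\bar S$ (Theorem 5.1).
- Locally, the solution sets that can occur in this situation are exactly the super-regular sets (Theorem 5.2).
- At an isolated solution, sharpness is necessary even for the local finite termination of one fixed method of proximal or projection type (Theorem 5.3).

None of the hypotheses of Theorem 5.1 can be omitted. For a one-point target, submonotonicity cannot be replaced by any weaker hypothesis that is preserved by tilting and by adding convex constraints (Proposition 3.5). Without submonotonicity we obtain a characterization only for individual sequences (Proposition 5.1), which contains the theorem of [22].

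Section 2 collects notation and an existence lemma. Section 3 introduces the three moduli and compares them. Section 4 gives examples, Section 5 contains the termination theorems, and Section 6 concludes.

## 2 Preliminary

We follow the notation of [19]. The closed unit ball is $B$, and $K^\circ$ is the polar of a cone $K$. For a nonempty closed set $M$, we write $P_M(x)$ for the set of nearest points, and $T_M$, $\hat N_M$, $N_M$ for the tangent, regular normal and limiting normal cones. Thus $d\in\hat N_M(z)$ means that $\langle d,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in M$. A sequence *terminates finitely to* $M$ if it lies in $M$ from some index on. We set $\inf\emptyset=+\infty$.

Moreau's decomposition gives $\|P_{T_S(x)}(-u)\|=\operatorname{dist}(-u,N_S(x))$. This is why the right side of (1.1) is equivalent to $r(x^k)\to0$.

For $x,z\in S$ and $\xi\in N_S(x)$ we have $\langle\xi,x-z\rangle\ge0$. Hence
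$$r(x)\ge\inf_{u\in D(x)}\frac{\langle u,x-z\rangle}{\|x-z\|}\qquad(x,z\in S,\ x\ne z).\tag{2.1}$$

For a closed set $M\subset S$ and $z\in M$, define the closed convex cone
$$C_M(z)=T_S(z)\cap\hat N_M(z).$$
If $z\in P_M(x)$, then $\langle x-z,z'-z\rangle\le\frac12\|z'-z\|^2$ for all $z'\in M$. Since $S$ is convex, it follows that
$$x-z\in C_M(z)\qquad(x\in S,\ z\in P_M(x)).\tag{2.2}$$

Our first hypothesis is the following.

**(H1)** On $S$, the mapping $D$ has convex values and a closed graph, and is locally bounded.

Under (H1), $A$ has a closed graph, $r$ is lower semicontinuous, and $\tilde S=\{x\in S\mid r(x)=0\}$.

**Lemma 2.1** *Suppose (H1) holds, $z\in S$ and $b\in\mathbb R^n$. There is $L>0$ such that, for every $t\in(0,1/L]$, some $x_t\in S$ satisfies*
$$\|x_t-z\|\le Lt,\qquad b-\frac{x_t-z}{t}\in A(x_t).$$

*Proof* Let $Q=S\cap(z+B)$, and choose $L>0$ with $D(Q)\subset b+LB$. Since $P_S$ is nonexpansive, $\|P_S(z+t(b-u))-z\|\le Lt\le1$ for $u\in b+LB$. So
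$$(x,u)\mapsto\{P_S(z+t(b-u))\}\times D(x)$$
maps the compact convex set $Q\times(b+LB)$ into itself. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $(x_t,u)$. Then $u\in D(x_t)$ and $z+t(b-u)-x_t\in N_S(x_t)$. Dividing by $t$ gives the inclusion. ∎

We use three special cases of $EP(\phi,S)$:

- mathematical programming, where $\phi(x,y)=f(y)-f(x)$ and $D=\partial f$;
- variational inequalities, where $\phi(x,y)=\langle F(x),y-x\rangle$ and $D=F$;
- Nash games, where $\phi(x,y)=\sum_i\big(f_i(x_{-i},y_i)-f_i(x)\big)$.

Also, any mapping $D$ with nonempty compact convex values arises from the bifunction
$$\phi(x,y)=\max_{u\in D(x)}\langle u,y-x\rangle.\tag{2.3}$$
Whenever $\phi(x,\cdot)$ is convex for all $x\in S$, as in (2.3), we have $\bar S=\tilde S$.

## 3 The moduli of sharpness in the equilibrium problem

Throughout this section, $M\subset S$ is a nonempty closed set. For $M=\bar S$, the following notions are Definitions 3.2 and 3.4 of [22].

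**Definition 3.1** The set $M$ is *weakly sharp* if, for some $\alpha>0$ and all $z\in M$,
$$\alpha B\subset D(z)+C_M(z)^\circ.\tag{3.1}$$
Let $\{x^k\}\subset S$ and $K=\{k\mid x^k\notin M\}$. The set $M$ is *augmented weakly sharp* with respect to $\{x^k\}$ if $K$ is finite, or if there are $\alpha>0$ and a set-valued mapping $H$ on $M$ such that:

(a) $\alpha B\subset H(z)+C_M(z)^\circ$ for all $z\in M$;

(b) for all choices of $z^k\in P_M(x^k)$, $u^k\in D(x^k)$ and $v^k\in H(z^k)$,
$$\limsup_{k\in K,\ k\to\infty}\frac{\langle u^k-v^k,x^k-z^k\rangle}{\|x^k-z^k\|}\ge0.$$

The projection is written as a single point in [22]. Our results remain true if one fixed selection of $P_M$ is used here and in the next definition.

**Definition 3.2** For $z\in M$ and $x\in S\setminus M$, let
$$w_M(z)=\inf_{d\in C_M(z),\ \|d\|=1}\ \sup_{v\in D(z)}\langle v,d\rangle,\qquad a_M(x)=\inf_{z\in P_M(x),\ u\in D(x)}\frac{\langle u,x-z\rangle}{\|x-z\|}.$$
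At $\bar x\in M$, define
$$\underline w_M(\bar x)=\liminf_{M\ni z\to\bar x}w_M(z),\qquad \underline a_M(\bar x)=\liminf_{S\setminus M\ni x\to\bar x}a_M(x),\qquad \underline r_M(\bar x)=\liminf_{S\setminus M\ni x\to\bar x}r(x).$$
In the first lower limit, $z=\bar x$ is allowed. We call these numbers the *modulus of weak sharpness*, the *modulus of augmented weak sharpness*, and the *termination threshold*.

The modulus $\underline w_M$ uses the values of $D$ only on $M$. In minimization, $\underline r_M$ is the modulus of identifiability of [11], and positivity of $\underline a_M$ is the proximal aiming condition of [7]. Positivity of the residual threshold also appears as a hypothesis in Luque's analysis of the proximal point method [12].

**Proposition 3.1**

*(i) If $D(z)$ is compact and convex and $\alpha\ge0$, then (3.1) holds at $z$ if and only if $w_M(z)\ge\alpha$.*

*(ii) If $K$ is infinite, then $M$ is augmented weakly sharp with respect to $\{x^k\}$ if and only if $\limsup_{k\in K}a_M(x^k)>0$.*

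*Proof* (i) The right side of (3.1) is closed and convex. Its support function equals that of $D(z)$ on $C_M(z)$ and equals $+\infty$ elsewhere. The support function of the left side is $\alpha\|\cdot\|$. Comparing the two proves (i).

(ii) If the upper limit is at least $\alpha>0$, then $H\equiv\alpha B$ satisfies (a) and (b).

Conversely, suppose (a) and (b) hold. For $k\in K$, choose $z^k$ and $u^k$ such that $g^k=(x^k-z^k)/\|x^k-z^k\|$ satisfies
$$\langle u^k,g^k\rangle\le\max\{a_M(x^k),0\}+1/k.$$
Apply (a) to $\alpha g^k$. By (2.2), we obtain $v^k\in H(z^k)$ with $\langle v^k,g^k\rangle\ge\alpha$. Then (b) gives $\limsup_{k\in K}\langle u^k,g^k\rangle\ge\alpha$, so $\limsup_{k\in K}a_M(x^k)\ge\alpha$. ∎

The remaining hypotheses concern a point $\bar x\in M$.

**(H2)** For every $\varepsilon>0$ there is a neighborhood $U$ of $\bar x$ such that
$$\langle u-v,x-z\rangle\ge-\varepsilon\|x-z\|$$
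for all $x\in S\cap U$, $z\in M\cap U$, $u\in D(x)$ and $v\in D(z)$.

**(H3)** $r(\bar x)=0$, and $r(z)\to0$ as $z\to\bar x$ in $M$.

Condition (H2) is Spingarn's submonotonicity when $M=\{\bar x\}$, and his strict submonotonicity when $M=S$ [21]. Condition (H3) says that $M$ is a necessary set in the sense of [8]. It is automatic when $M=\bar S\subset\tilde S$.

### 3.1 The non-smooth case

**Proposition 3.2** *Conditions (H1) and (H2) hold, for every closed $M\subset S$ containing $\bar x$, in each of the following cases.*

*(i) $\phi(x,\cdot)$ is convex for each $x\in S$, $\phi(\cdot,y)$ is upper semicontinuous on $S$ for each $y\in\mathbb R^n$, and*
$$\phi(x,z)+\phi(z,x)\le o(\|x-z\|)\quad\text{as }x,z\to\bar x\text{ in }S.$$
*The last condition holds in particular if $\phi$ is monotone.*

*(ii) $\phi(x,y)=h(c(y))-h(c(x))+\psi(x,y)$, where $h:\mathbb R^m\to\mathbb R$ is convex, $c$ and $\psi(x,\cdot)$ are continuously differentiable, and $F(x)=\nabla_y\psi(x,x)$ is continuous on $S$.*

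*Proof* (i) The values of $D$ are convex. Let $x^k\to x$ in $S$ and $u^k\in D(x^k)$. For every $y$,
$$\limsup_k\langle u^k,y-x^k\rangle\le\limsup_k\phi(x^k,y)\le\phi(x,y).$$
If $\|u^k\|\to\infty$ and $u^k/\|u^k\|\to e$ along a subsequence, then $y=x+e$ gives a contradiction. So $\{u^k\}$ is bounded, and the same inequality puts its cluster points in $D(x)$. This proves (H1).

Adding the two subgradient inequalities gives $\langle u-v,x-z\rangle\ge-\phi(x,z)-\phi(z,x)$, which proves (H2).

(ii) The chain rule [19, Theorem 10.6 and Exercise 8.8] gives
$$D(x)=\nabla c(x)^{\top}\partial h(c(x))+F(x),$$
and (H1) follows. Let $u\in D(x)$ and $v\in D(z)$ correspond to $\mu\in\partial h(c(x))$ and $\nu\in\partial h(c(z))$. These multipliers stay bounded as $x,z\to\bar x$. Since $\nabla c$ and $F$ are continuous,
$$\langle u-v,x-z\rangle=\langle\mu-\nu,c(x)-c(z)\rangle+o(\|x-z\|).$$
The first term on the right is nonnegative because $h$ is convex. ∎

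Examples 4.1–4.5 of [22] all belong to class (ii).

The next proposition is a quantitative form of the argument of [22].

**Proposition 3.3** *If (H2) holds, then $\underline w_M(\bar x)\le\underline a_M(\bar x)\le\underline r_M(\bar x)$.*

*Proof* By (2.1), $a_M(x)\le r(x)$, which gives the second inequality.

Fix $\varepsilon>0$. Let $x\in S\setminus M$ be close to $\bar x$, and let $z\in P_M(x)$, so that $\|z-\bar x\|\le2\|x-\bar x\|$. Put $g=(x-z)/\|x-z\|$. By (H2) and (2.2), every $u\in D(x)$ satisfies
$$\langle u,g\rangle\ge\sup_{v\in D(z)}\langle v,g\rangle-\varepsilon\ge w_M(z)-\varepsilon.$$
Take lower limits and let $\varepsilon\downarrow0$. ∎

The main step is the reverse inequality. We take a short implicit step from a point of $M$ in a normal direction. The residual at the new point is below the termination threshold, so that point lies in $M$. Normality then forces the displacement to be small compared with the step size.

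**Proposition 3.4** *Suppose (H1) holds. Suppose also that for every $\varepsilon>0$ there is a neighborhood $U$ of $\bar x$ with*
$$\langle p,x-z\rangle\ge-\varepsilon\|x-z\|\qquad(x\in S\cap U,\ z\in M\cap U,\ p\in A(x)).\tag{3.2}$$
*This second assumption holds under (H2) and (H3).*

*If $0<\beta<\underline r_M(\bar x)$ and $\varepsilon>0$, then there is a neighborhood $V$ of $\bar x$ such that*
$$\operatorname{dist}(\beta d,A(z))\le\varepsilon\qquad(z\in M\cap V,\ d\in\hat N_M(z),\ \|d\|=1).\tag{3.3}$$
*Consequently, if $\underline r_M(\bar x)>0$, then $\underline w_M(\bar x)\ge\underline r_M(\bar x)$.*

*Proof* We first derive (3.2) from (H2) and (H3). For $z\in M$, choose $v\in D(z)$ and $\xi\in N_S(z)$ with $\|v+\xi\|=r(z)$. For $x\in S$,
$$\langle v,x-z\rangle\ge\langle v+\xi,x-z\rangle\ge-r(z)\|x-z\|.$$
With (H2) and (H3), this gives (3.2) for $p\in D(x)$. Adding an element of $N_S(x)$ to $p$ cannot decrease the left side, so (3.2) holds on $A(x)$.

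To prove (3.3), we may assume $\beta+\varepsilon<\underline r_M(\bar x)$. Choose an open neighborhood $V$ of $\bar x$ on which (3.2) holds and
$$r(x)>\beta+\varepsilon\qquad(x\in(S\cap V)\setminus M).\tag{3.4}$$
Fix $z\in M\cap V$ and a unit vector $d\in\hat N_M(z)$. Apply Lemma 2.1 with $b=\beta d$, and put
$$h_t=\frac{x_t-z}{t},\qquad p_t=\beta d-h_t\in A(x_t).$$
For small $t$ we have $x_t\in V$, so (3.2) gives
$$\langle p_t,h_t\rangle\ge-\varepsilon\|h_t\|.\tag{3.5}$$
Therefore
$$\beta^2=\|p_t+h_t\|^2\ge\|p_t\|^2-2\varepsilon\|h_t\|+\|h_t\|^2\ge\|p_t\|^2-\varepsilon^2.$$
Thus $r(x_t)\le\|p_t\|\le\beta+\varepsilon$, and (3.4) shows that $x_t\in M$.

Now $x_t\to z$ within $M$, and $d\in\hat N_M(z)$. Hence $\langle d,h_t\rangle\le\eta_t\|h_t\|$ for some numbers $\eta_t\ge0$ tending to zero. By (3.5),
$$\|h_t\|^2=\beta\langle d,h_t\rangle-\langle p_t,h_t\rangle\le(\beta\eta_t+\varepsilon)\|h_t\|.$$
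So $\limsup_{t\downarrow0}\|h_t\|\le\varepsilon$. Since $A$ has a closed graph, a cluster point $p$ of $p_t$ satisfies $p\in A(z)$ and $\|p-\beta d\|\le\varepsilon$. This proves (3.3).

Finally, suppose that $d$ also lies in $T_S(z)$. Write $p=v+\xi$ with $v\in D(z)$ and $\xi\in N_S(z)$. Then
$$\langle v,d\rangle\ge\langle p,d\rangle\ge\beta-\varepsilon.$$
Hence $w_M\ge\beta-\varepsilon$ on $M\cap V$. Let $\varepsilon\downarrow0$ and then $\beta\uparrow\underline r_M(\bar x)$. ∎

**Remark 3.1** If $D$ is pseudo-monotone and $M\subset\tilde S$, then (3.2) holds with $\varepsilon=0$. So Proposition 3.4 also applies to pseudo-monotone problems satisfying (H1), even when (H2) fails.

For a one-point target, (H2) is exactly what is needed for sharpness to imply termination under all tilts and additional convex constraints.

**Proposition 3.5** *Suppose (H1) holds and $M=\{\bar x\}$. For $c\in\mathbb R^n$, let $\phi_c(x,y)=\phi(x,y)-\langle c,y-x\rangle$. Then (H2) holds if and only if the implication*
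$$\underline w_M(\bar x)>0\ \Longrightarrow\ \underline r_M(\bar x)>0$$
*holds in $EP(\phi_c,S')$ for every $c$ and every closed convex $S'$ with $\bar x\in S'\subset S$.*

*Proof* All these problems inherit (H2), so one direction follows from Proposition 3.3.

Suppose (H2) fails. Then there are $\varepsilon>0$, points $x^k\to\bar x$ in $S\setminus\{\bar x\}$, and vectors $u^k\in D(x^k)$, $v^k\in D(\bar x)$ with
$$\langle v^k-u^k,x^k-\bar x\rangle>\varepsilon\|x^k-\bar x\|.$$
By (H1), we may assume $u^k\to c\in D(\bar x)$ and $v^k\to v\in D(\bar x)$. The set
$$S'=\{x\in S\mid\langle v-c,x-\bar x\rangle\ge\tfrac\varepsilon2\|x-\bar x\|\}$$
is closed and convex. It contains $\bar x$, and it contains $x^k$ for large $k$.

In $EP(\phi_c,S')$ the subdifferential is $D-c$. Every unit vector $d\in T_{S'}(\bar x)$ satisfies $\langle v-c,d\rangle\ge\varepsilon/2$, so $\underline w_M(\bar x)\ge\varepsilon/2$. The residual at $x^k$ is at most $\|u^k-c\|$, which tends to zero. Hence $\underline r_M(\bar x)=0$. ∎

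### 3.2 The smooth case

**Proposition 3.6** *Suppose $\phi(x,\cdot)$ is continuously differentiable and $F(x)=\nabla_y\phi(x,x)$ is continuous on $S$. Then (H1) and (H2) hold for every $M$ and $\bar x\in M$, and*
$$\underline w_M(\bar x)=\inf\Big\{\langle F(\bar x),d\rangle\ \Big|\ \|d\|=1,\ d\in\limsup_{M\ni z\to\bar x}C_M(z)\Big\},$$
*where $z=\bar x$ is allowed. If $\bar x$ is isolated in $M$, this number is positive exactly when $\bar x$ is strongly non-degenerate, that is, $-F(\bar x)\in\operatorname{int}N_S(\bar x)$.*

*Proof* The first assertion is Proposition 3.2(ii) with $h=0$. The formula follows from the continuity of $F$ and the compactness of the unit sphere. At an isolated point, $C_M(\bar x)^\circ=N_S(\bar x)$, and Proposition 3.1(i) gives the last assertion. ∎

Thus no monotonicity assumption is needed for smooth programs, saddle point problems and games, or for continuous variational inequalities.

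## 4 Some examples

The first example explains the lower limit in the definition of $\underline w_M$.

**Example 4.1** Minimize $x_1x_2$ over $\mathbb R^2_+$. The solution set is the union of the two half-axes. We have $w_{\bar S}(z)=\|z\|$ for $z\ne0$, and $w_{\bar S}(0)=+\infty$. So (3.1) holds at each solution with some $\alpha>0$. However, $\underline w_{\bar S}(0)=0$, and the criterion fails for $x^k=(1/k,1/k)$.

The second example shows the use of a target set larger than $\bar S$.

**Example 4.2** In the Nash game of [22, Example 4.4], $S=[0,1]^2$, $\bar S=\{0\}$ and
$$D(x)=\big(2\cosh(x_1-x_2),\ 2x_2e^{x_2^2-x_1^2}\big).$$
The solution is degenerate, and [22] verifies augmented weak sharpness for sequences with $x_2^k\le x_1^k$. For $x^k=(k^{-2},k^{-1})$ we have $a_{\bar S}(x^k)\to0$. By Proposition 3.1(ii), no augmented mapping on $\bar S$ exists for this sequence.

Take instead $M=\{0\}\times[0,1]$. At $z=(0,s)$ with $0\le s<1$,
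$$r(z)\le2se^{s^2},\qquad C_M(z)=\mathbb R_+(1,0),\qquad w_M(z)=2\cosh s.$$
Thus (H1)–(H3) hold at $0$, and $\underline w_M(0)=2$. By Corollary 5.4 below, the criterion is valid for every sequence converging to $0$, except for the non-terminating sequences that eventually lie on the edge $M$. For those it fails.

The next example shows that augmented weak sharpness is not necessary in general.

**Example 4.3** Consider the convex Nash game on $\mathbb R^2$ with $f_1=|x_1-x_2|$ and $f_2=|x_1+x_2|$. Here $\bar S=\{0\}$ and
$$D(x)=\partial|\cdot|(x_1-x_2)\times\partial|\cdot|(x_1+x_2).$$
For $x\ne0$, one of the two factors is $\{1\}$ or $\{-1\}$, so $r(x)\ge1$. Hence the criterion is valid for every sequence. But $(-1,1)\in D(t,t)$ for $t>0$, so $a_{\bar S}(t,t)\le0$. Therefore $\bar S$ is not augmented weakly sharp with respect to $x^k=(1/k,1/k)$. This problem satisfies (H1) and (H3), but not (H2).

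**Example 4.4** In each of the following problems, $\underline r_M(0)=1$ and $\underline w_M(0)=0$, and exactly one of (H1)–(H3) fails. In the first two, $S=\mathbb R$, $M=\{0\}$, and $\phi$ is given by (2.3).

1. Let $D(x)=\{\operatorname{sign}x\}$ for $x\ne0$ and $D(0)=\{0\}$. Then (H1) fails.
2. Let $D(x)=\{1\}$ for $x\ne0$ and $D(0)=[0,1]$. Then (H2) fails.
3. Minimize $\|x\|$ over $\mathbb R^2$, with $M=\mathbb R\times\{0\}$. Then (H3) fails.

## 5 Finite termination of feasible solution sequences

We now state the main theorem. For $M=\bar S$, statement (i) is the conclusion of [22, Theorem 5.1], and statement (ii) is its hypothesis.

**Theorem 5.1** *In $EP(\phi,S)$, let $M\subset S$ be closed, let $\bar x\in M$, and suppose (H1)–(H3) hold. Then*
$$\underline r_M(\bar x)=\underline a_M(\bar x)=\underline w_M(\bar x),\tag{5.1}$$
*and the following statements are equivalent.*

*(i) Every sequence $\{x^k\}\subset S$ converging to $\bar x$ terminates finitely to $M$ if and only if $r(x^k)\to0$.*

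*(ii) $M$ is augmented weakly sharp with respect to every sequence in $S$ converging to $\bar x$.*

*(iii) There is $\alpha>0$ such that, for all $z\in M$ near $\bar x$,*
$$\alpha B\subset\partial_y\phi(z,z)+[T_S(z)\cap\hat N_M(z)]^\circ.$$

*When they hold, a sequence in $S$ converging to $\bar x$ terminates finitely to $M$ if and only if*
$$\limsup_{k\to\infty}r(x^k)<\underline w_M(\bar x).\tag{5.2}$$
*If $\underline w_M(\bar x)$ is finite, the strict inequality in (5.2) cannot be replaced by $\le$.*

*Proof* Proposition 3.3 gives $\underline w_M(\bar x)\le\underline a_M(\bar x)\le\underline r_M(\bar x)$. If $\underline r_M(\bar x)>0$, Proposition 3.4 gives the reverse inequality.

If $\underline r_M(\bar x)=0$, it remains to show that $\underline w_M(\bar x)\ge0$. For $z\in M$, choose $v\in D(z)$ and $\xi\in N_S(z)$ with $\|v+\xi\|=r(z)$. Every unit vector $d\in T_S(z)$ satisfies
$$\langle v,d\rangle\ge\langle v+\xi,d\rangle\ge-r(z).$$
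So $w_M(z)\ge-r(z)$, and (H3) gives $\underline w_M(\bar x)\ge0$. This proves (5.1).

Let $x^k\to\bar x$ in $S$. If the sequence terminates finitely to $M$, then $r(x^k)\to0$ by (H3). If it does not, then $\limsup_k r(x^k)\ge\underline r_M(\bar x)$. Moreover, when $\underline r_M(\bar x)$ is finite, some sequence in $S\setminus M$ converges to $\bar x$ with residuals tending to $\underline r_M(\bar x)$. Hence (i) is equivalent to $\underline r_M(\bar x)>0$, and both assertions about (5.2) follow from (5.1).

By Proposition 3.1, (ii) is equivalent to $\underline a_M(\bar x)>0$, and (iii) is equivalent to $\underline w_M(\bar x)>0$. So (5.1) shows that the three statements are equivalent. ∎

**Remark 5.1** In the language of [8], the theorem gives a first-order test for the closed, locally minimal identifiable sets of $A$ at $\bar x$ for $0$. Under (H1) and (H2), they are the sets satisfying (H3) and (iii).

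We next specialize to $M=\bar S$.

**Corollary 5.1** *Suppose $\bar S\subset\tilde S$ is closed, (H1) holds, and (H2) holds for $M=\bar S$ at every solution. The following statements are equivalent.*

*(i) The criterion (1.1) is valid for every bounded sequence in $S$.*

*(ii) $\tilde S=\bar S$, and $\bar S$ is augmented weakly sharp with respect to every bounded sequence in $S$ with $\operatorname{dist}(x^k,\bar S)\to0$.*

*(iii) $\tilde S=\bar S$, and for every $R>0$ there is $\alpha>0$ such that (3.1) holds on $\bar S\cap RB$.*

*In particular, if $S$ is compact, the criterion is valid for all sequences if and only if $\tilde S=\bar S$ and $\bar S$ is weakly sharp.*

*Proof* Suppose (i) holds. Constant sequences show that $\tilde S=\bar S$, and convergent sequences show that $\underline r_{\bar S}>0$ on $\bar S$.

Conversely, suppose the criterion fails for a bounded sequence. Then its residuals tend to zero, and a subsequence outside $\bar S$ converges to some point $x$. Since $r$ is lower semicontinuous, $x\in\tilde S$. So either $x\in\tilde S\setminus\bar S$, or $x\in\bar S$ and $\underline r_{\bar S}(x)=0$. Thus (i) holds exactly when $\tilde S=\bar S$ and $\underline r_{\bar S}>0$ on $\bar S$.

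By Proposition 3.1 and passage to convergent subsequences, the second condition in (ii) means that $\underline a_{\bar S}>0$ on $\bar S$. In the same way, the second condition in (iii) means that $\underline w_{\bar S}>0$ on $\bar S$. Now apply (5.1). ∎

**Corollary 5.2** *Suppose $\bar S\subset\tilde S$ is closed and (H1) holds. Suppose also that, for some $\rho\ge0$,*
$$\langle u-v,x-z\rangle\ge-\rho\|x-z\|^2\qquad(x\in S,\ z\in\bar S,\ u\in D(x),\ v\in D(z)).$$
*Then*
$$\inf_{x\in S\setminus\bar S}\big[r(x)+\rho\operatorname{dist}(x,\bar S)\big]=\inf_{z\in\bar S}w_{\bar S}(z).\tag{5.3}$$
*In particular, if $D$ is monotone, the criterion is valid for all sequences, bounded or not, if and only if $\bar S$ is weakly sharp.*

*Proof* For $x\in S\setminus\bar S$ and $z\in P_{\bar S}(x)$, the hypothesis together with (2.1) and (2.2) gives $r(x)\ge w_{\bar S}(z)-\rho\|x-z\|$. This proves "$\ge$" in (5.3).

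For each $z\in\bar S$, Theorem 5.1 gives $w_{\bar S}(z)\ge\underline w_{\bar S}(z)=\underline r_{\bar S}(z)$. The last number is at least the left side of (5.3), which proves "$\le$".

Finally, the criterion is valid for all sequences exactly when $\inf_{S\setminus\bar S}r>0$. Take $\rho=0$ and use Proposition 3.1(i). ∎

**Remark 5.2** Under (H1), Corollary 5.2 gives the converses of [22, Corollaries 5.3–5.5]. For convex programming, (5.3) with $\rho=0$ follows from known characterizations of weak sharp minima and error bounds [2, 4].

The common value in (5.1) can also be read from $\phi$ itself. The second quotient below is a local form of the linear conditioning used in [15, 16].

**Corollary 5.3** *Suppose the hypotheses of Proposition 3.2(i) hold at $\bar x\in\bar S$, and let $z(x)\in P_{\bar S}(x)$. Then*
$$\underline r_{\bar S}(\bar x)=\liminf_{S\setminus\bar S\ni x\to\bar x}\frac{\phi(z(x),x)}{\operatorname{dist}(x,\bar S)}=\liminf_{S\setminus\bar S\ni x\to\bar x}\frac{-\phi(x,z(x))}{\operatorname{dist}(x,\bar S)}.$$

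*Proof* Here $\bar S=\tilde S$ is closed, so Theorem 5.1 applies. Write $z=z(x)$ and $s=\|x-z\|$. The subgradient inequalities, (2.1) and (2.2) give
$$s\,w_{\bar S}(z)\le\phi(z,x)\le-\phi(x,z)+o(s)\le s\,r(x)+o(s).$$
Divide by $s$ and use (5.1). ∎

At a degenerate solution, a larger sharp set identifies exactly the sequences for which the criterion fails.

**Corollary 5.4** *Let $\bar x\in\bar S\subset\tilde S$, and suppose $M$ satisfies the hypotheses and statement (iii) of Theorem 5.1. For a sequence $x^k\to\bar x$ in $S$, the criterion (1.1) fails if and only if the sequence terminates finitely to $M$ but not to $\bar S$.*

*Proof* Since $\bar S\subset\tilde S$, the criterion fails exactly when $r(x^k)\to0$ and the sequence does not terminate finitely to $\bar S$. By Theorem 5.1, $r(x^k)\to0$ is equivalent to finite termination to $M$. ∎

Allowing a larger set also gives an exact, elementary condition for a single sequence, without (H2). Only non-terminating sequences need be considered, since the criterion is automatic for the others.

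**Proposition 5.1** *Let $\bar S\subset\tilde S$ be closed, and suppose $\{x^k\}\subset S$ does not terminate finitely to $\bar S$. The criterion is valid for $\{x^k\}$ if there is a closed set $M$ such that:*

- *$\bar S\subset M\subset S$;*
- *$x^k\notin M$ for infinitely many $k$;*
- *$M$ is augmented weakly sharp with respect to $\{x^k\}$.*

*If $D$ has compact convex values, the existence of such a set is also necessary.*

*Proof* Given such a set $M$, Proposition 3.1(ii) and (2.1) show that $r(x^k)\not\to0$. Both sides of (1.1) are then false, so the criterion is valid.

Conversely, suppose the criterion is valid. Then $r(x^k)>c>0$ along a subsequence, whose terms lie outside $\bar S$. Pass to a further subsequence that is constant, or diverges in norm, or converges to a point different from all its terms. Every point of its set of values $X$ is then isolated in $X$. For $x\in X$, put
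$$\delta(x)=\operatorname{dist}\big(x,\bar S\cup(X\setminus\{x\})\big)>0.$$

Let $p$ be the element of least norm in the closed convex set $A(x)$. Then $\langle q,p\rangle\ge\|p\|^2$ for all $q\in A(x)$. It follows that $-p\in N_S(x)^\circ=T_S(x)$, and that $\langle u,p/\|p\|\rangle\ge r(x)>c$ for all $u\in D(x)$.

Feasible directions are dense in $T_S(x)$, and $D(x)$ is compact. So there is $y(x)\in S$ with $0<\|x-y(x)\|<\delta(x)/2$ and
$$\langle u,x-y(x)\rangle\ge c\|x-y(x)\|\qquad(u\in D(x)).$$

Let $M=\bar S\cup\operatorname{cl}\{y(x)\mid x\in X\}$. For distinct $x,x'\in X$ we have $\|y(x')-x\|\ge\|x'-x\|/2\ge\delta(x)/2$. Hence $P_M(x)=\{y(x)\}$ for every $x\in X$. Thus $x\notin M$ and $a_M(x)\ge c$, and Proposition 3.1(ii) completes the proof. ∎

The case $M=\bar S$ of the sufficiency part is [22, Theorem 5.1]. Examples 4.2 and 4.3 show that this case alone is not necessary.

We next determine the possible shapes of the target set. Following Lewis, Luke and Malick [10], a closed set $M$ is *super-regular* at $\bar x\in M$ if, for every $\varepsilon>0$,
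$$\langle d,z'-z\rangle\le\varepsilon\|d\|\,\|z'-z\|\tag{5.4}$$
for all $z,z'\in M$ near $\bar x$ and all $d\in N_M(z)$.

**Theorem 5.2** *Let $M\subset\mathbb R^n$ be closed, and let $\bar x\in M$.*

*(i) If the hypotheses and statement (i) of Theorem 5.1 hold for some problem, then $M$ is super-regular at $\bar x$. In particular, $\hat N_M(\bar x)=N_M(\bar x)$.*

*(ii) If $M$ is super-regular at $\bar x$, then there is a problem whose solution set coincides with $M$ near $\bar x$ and satisfies the hypotheses and statement (i) of Theorem 5.1.*

*Proof* (i) Fix $0<\beta<\underline r_M(\bar x)$ and $\varepsilon>0$. Let $z,z'\in M$ be near $\bar x$, and let $d\in\hat N_M(z)$ be a unit vector. By (3.3), there is $p\in A(z)$ with $\|p-\beta d\|\le\varepsilon$. By (3.2), $\langle p,z'-z\rangle\le\varepsilon\|z'-z\|$. Hence
$$\langle d,z'-z\rangle\le\frac{2\varepsilon}{\beta}\|z'-z\|.$$
This inequality passes to limiting normals. Since $\varepsilon$ is arbitrary, $M$ is super-regular at $\bar x$.

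(ii) Take $S=\mathbb R^n$ and define
$$E(x)=\begin{cases}\{(x-p)/\|x-p\|\mid p\in P_M(x)\},&x\notin M,\\ N_M(x)\cap B,&x\in M.\end{cases}$$
Every $u\in E(x)$ lies in $N_M(p)\cap B$ for some $p\in P_M(x)$ with $\langle u,x-p\rangle=\operatorname{dist}(x,M)$. Since $P_M$ and $N_M$ have closed graphs, so does $E$. By Carathéodory's theorem, $D(x)=\operatorname{conv}E(x)$ satisfies (H1). Define $\phi$ by (2.3). Then $\bar S=\tilde S$ is closed and contains $M$.

Fix $\varepsilon\in(0,1/2)$. Take $x$ so close to $\bar x$ that (5.4) applies to its nearest points, and write $s=\operatorname{dist}(x,M)$. If $s>0$ and $p,p'\in P_M(x)$, then
$$\tfrac12\|p'-p\|^2=\langle x-p,p'-p\rangle\le\varepsilon s\|p'-p\|.$$
So $E(x)$ is a set of unit vectors of diameter at most $2\varepsilon$, and $r(x)\ge1-2\varepsilon$. It follows that $\bar S=M$ near $\bar x$ and that $\underline r_{\bar S}(\bar x)\ge1$.

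Condition (H3) is automatic, so it remains to verify (H2). Let $x\in\mathbb R^n$ and $z\in M$ be near $\bar x$, and let $u\in E(x)$ and $v\in E(z)$. Choose $p\in P_M(x)$ associated with $u$ as above. By (5.4),
$$\langle u,x-z\rangle\ge s-\varepsilon\|p-z\|,\qquad\langle v,x-z\rangle\le s+\varepsilon\|p-z\|.$$
Since $\|p-z\|\le2\|x-z\|$, we obtain $\langle u-v,x-z\rangle\ge-4\varepsilon\|x-z\|$. This inequality passes to the convex hulls. ∎

**Remark 5.3** The solution set in [22, Example 4.1] consists of two half-lines meeting at a right angle, and is not super-regular at the corner. Hence some convergent sequences violate the criterion in every problem that has this solution set and satisfies (H1)–(H3) at the corner.

Theorem 5.1 concerns all feasible sequences. One might expect a particular algorithm to terminate under a weaker condition. We show that this does not happen locally at an isolated solution.

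Fix $\theta\in[0,1)$ and $\lambda_*>0$. Consider sequences $\{x^k\}_{k\ge0}\subset S$ satisfying
$$x^k-x^{k+1}+e^k\in\lambda_kA(x^{k+1}),\qquad\|e^k\|\le\theta\|x^k-x^{k+1}\|,\qquad\lambda_k\ge\lambda_*.\tag{5.5}$$
This is a relative error condition of the type used in [20]. The proximal point method has $e^k=0$. For a variational inequality with an $L$-Lipschitz mapping $F$, the gradient projection method $x^{k+1}=P_S(x^k-\lambda_kF(x^k))$ with $\lambda_kL\le\theta$ satisfies (5.5) with $e^k=\lambda_k(F(x^{k+1})-F(x^k))$.

**Theorem 5.3** *Let $\bar x\in\tilde S$, and suppose (H1) and (H2) hold for $M=\{\bar x\}$. There is $\eta>0$ such that the following statements hold for sequences in $S\cap(\bar x+\eta B)$ satisfying (5.5).*

*(i) If $x^j\ne\bar x$ for some $j\ge1$, then $x^k\ne\bar x$ for all $k\ge j$.*

*(ii) If $0\in\operatorname{int}A(\bar x)$, then $x^k=\bar x$ for all $k\ge1$.*

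*(iii) If $0\notin\operatorname{int}A(\bar x)$, then there are starting points $x^0\in S$, arbitrarily close to $\bar x$, from which no such sequence ever reaches $\bar x$.*

*Proof* We first claim that there is $\delta>0$ such that no step of the form (5.5) leads to $\bar x$ from a point $x\in S$ with
$$0<\|x-\bar x\|\le\delta,\qquad r(x)\le\delta.\tag{5.6}$$

Suppose not. Then there are points $y^j\to\bar x$ in $S\setminus\{\bar x\}$, with $r(y^j)\to0$, from each of which a step leads to $\bar x$. We may assume that $g^j=(y^j-\bar x)/\|y^j-\bar x\|$ converges to a unit vector $g$. Let $Q=\mathbb R_+A(\bar x)$. By (5.5), $\operatorname{dist}(g^j,Q)\le\theta$. Hence
$$\operatorname{dist}(g,Q)\le\theta<1.\tag{5.7}$$

Now fix $p=v+\xi\in A(\bar x)$, where $v\in D(\bar x)$ and $\xi\in N_S(\bar x)$. By (H2) and (2.1),
$$\langle p,g^j\rangle\le\langle v,g^j\rangle\le\inf_{u\in D(y^j)}\langle u,g^j\rangle+o(1)\le r(y^j)+o(1).\tag{5.8}$$
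So $\langle p,g\rangle\le0$. Thus $g\in Q^\circ$, which gives $\operatorname{dist}(g,Q)=1$. This contradicts (5.7) and proves the claim.

Choose $0<\eta\le\min\{\delta,\lambda_*\delta/4\}$. For a sequence in $\bar x+\eta B$ and $k\ge1$, (5.5) gives
$$r(x^k)\le\frac{(1+\theta)\|x^{k-1}-x^k\|}{\lambda_*}\le\frac{4\eta}{\lambda_*}\le\delta.\tag{5.9}$$
The claim and induction prove (i).

By Theorem 5.1 and Proposition 3.1(i), $\underline r_M(\bar x)>0$ if and only if $0\in\operatorname{int}A(\bar x)$. In that case, reduce $\eta$ until $r(x)>4\eta/\lambda_*$ for all $x\in S$ with $0<\|x-\bar x\|\le\eta$. Then (5.9) proves (ii).

Otherwise $\underline r_M(\bar x)=0$, so there are points $x^0$ satisfying (5.6) arbitrarily close to $\bar x$. The claim gives $x^1\ne\bar x$, and (i) proves (iii). ∎

The same argument applies to every maximal monotone operator.

**Corollary 5.5** *Let $T$ be maximal monotone on $\mathbb R^n$ with a unique zero $\bar x$, and let $\lambda_k\ge\lambda_*>0$. The iteration $x^{k+1}=(I+\lambda_kT)^{-1}x^k$ reaches $\bar x$ in finitely many steps from every starting point if and only if $0\in\operatorname{int}T(\bar x)$.*

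*Proof* The "if" part is Rockafellar's theorem [18, Theorem 3].

For the converse, put $A=T$, $r=\operatorname{dist}(0,T(\cdot))$ and $\theta=0$. Monotonicity gives $\langle p,g^j\rangle\le r(y^j)$ for every $p\in T(\bar x)$, which replaces (5.8). The rest of the proof of Theorem 5.3(i) applies unchanged and yields a radius $\eta$.

Suppose $0\notin\operatorname{int}T(\bar x)$. Choose $p\notin T(\bar x)$ with $\lambda_0\|p\|\le\eta$, and start at $x^0=\bar x+\lambda_0p$. Then $x^1\ne\bar x$. The resolvents are nonexpansive and fix $\bar x$, so all iterates stay in $\bar x+\eta B$. Hence none of them equals $\bar x$. ∎

**Remark 5.4** A one-dimensional case of Corollary 5.5, for convex minimization, is due to Bauschke, Dao, Noll and Phan [3, Proposition 3.1].

The restriction to a single point matters. For $S=\mathbb R^2_+$ and $F(x)=(-x_2,x_1)$, we have $\bar S=\mathbb R_+\times\{0\}$ and $w_{\bar S}(0)=0$. The proximal step with $\lambda=1$ sends $x\in S$ to $(x_1,0)$ if $x_2\le x_1$, and to $\frac12(x_1+x_2,\,x_2-x_1)$ otherwise. So this method terminates within two steps, although the criterion fails for other sequences.

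## 6 Conclusion

For submonotone equilibrium problems, the termination threshold and the moduli of weak sharpness and augmented weak sharpness are equal. This turns the sufficient condition of Wang, Zhao, Song and Hu into a characterization that uses the subdifferential only on the target set. It also replaces a vanishing residual by the optimal threshold. Degenerate solutions can be treated by enlarging the target set whenever a sharp set satisfying (H3) exists. The possible target sets are locally the super-regular sets, and at an isolated solution the same sharpness condition decides whether the proximal point and gradient projection methods terminate locally. Outside the submonotone class the three moduli can differ, and there we have characterized the criterion only sequence by sequence.
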